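# The Spectral Gap of Nearest Neighbor Graphs in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering on a $k$-nearest neighbor graph works when the points of each cluster form a well-connected subgraph. Existing bounds on the spectral gap of this graph treat the dimension as fixed, and they say nothing when the sample size is polynomial in the dimension. In this paper we remove this restriction for log-concave data. For $n$ points from any isotropic log-concave distribution on $\mathbb R^d$ and any $k\ge C\log n$, we show that the conductance is of order $(k/n)^{1/d}$ and the spectral gap is of order $(k/n)^{2/d}$. All constants are absolute. In particular, the graph is an expander exactly when $\log(n/k)=O(d)$. For an arbitrary covariance matrix we prove a lower bound in terms of its leading eigenvalues, in which the ambient dimension does not appear. As an application, we obtain a dimension-free error bound for spectral clustering in the presence of false connections.

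## 1 Introduction

Many methods of data analysis begin by joining each data point to its $k$ nearest neighbors. Spectral clustering, Laplacian embeddings and label propagation then work with the resulting graph in place of the data (von Luxburg, 2007). Their behavior is governed by the sparse cuts of the graph and by the small eigenvalues of its Laplacian. For these methods to be meaningful, a sample from a single cluster should not contain a sparse cut that is an accident of sampling.

This requirement is well understood when the dimension $d$ is fixed and the sample size $n$ tends to infinity. Modern datasets are usually in the opposite regime. When $n$ is far below $2^d$, the nearest neighbors of a point can be almost as far from it as a typical point, and the graph does not resemble a lattice. Some points, called hubs, may also be chosen as neighbors far more often than others. To our knowledge the following question has been open: *how large is the spectral gap of the $k$-nearest neighbor graph of a single cluster, uniformly in $n$, $k$ and $d$?* We study it for log-concave clusters, which include Gaussian distributions and uniform distributions on convex bodies.

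### 1.1 Related Work

The closest result is due to von Luxburg, Radl and Hein (2014). They showed that the spectral gap is at least a constant times $(k/n)^{2/d}$, for densities bounded above and below on a regular bounded domain. Their proof routes paths through a grid whose cells all contain sample points. Its constants depend on the dimension, the domain and the density, and it needs a sample of size exponential in $d$.

Calder and García Trillos (2022) proved convergence rates for the eigenvalues on a fixed compact manifold. Divol (2026) proved relative eigenvalue bounds on general metric measure spaces. These are for graphs of fixed bandwidth, and depend on the smallest mass of a ball and on regularity constants of the measure.

Dependence on the dimension appears even in results that only assert connectivity. Maier, Hein and von Luxburg (2009) require $k$ to be at least of order $4^d\log n$. For points on a sphere, Heckel and Bölcskei (2015) require $k\ge 6(12\pi)^{d-1}\log n$. Some multiple of $\log n$ is necessary already on the unit square (Balister et al., 2005).

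In growing dimension, precise results are available for threshold graphs of highly symmetric distributions, such as the uniform distribution on the sphere. Liu et al. (2023) and Fernandez and Zhu (2026) bound their eigenvalues, and Hu (2026) determines the connectivity threshold on the sphere. A general log-concave distribution has no such symmetry, and the radii and in-degrees of its neighborhoods vary from point to point.

Guarantees for spectral clustering on general graphs, such as those of Peng, Sun and Zanetti (2015), assume an eigenvalue gap. Our results supply such a gap.

### 1.2 Contribution

We prove a lower bound on every cut of the $k$-nearest neighbor graph of every log-concave distribution, assuming only $k\ge C\log n$. For isotropic distributions we prove a matching upper bound. This determines both the conductance and the spectral gap up to absolute constants. We then bound the error of spectral clustering in terms of the fraction of false connections.

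The main difficulty is the passage from the distribution to the sample. A direct use of matrix concentration gives an additive error of order $\sqrt{(\log n)/k}$, which can be much larger than the gap. We obtain a multiplicative comparison as follows. We call half of the sample *anchors*, and attach to each location $x\in\mathbb R^d$ the set of anchors near $x$. Given a cut, we measure how often it splits this set when $x$ is drawn from the distribution. We bound this quantity from both sides.

For the lower bound, we decompose the distribution into small log-concave pieces. Each piece has a constant gap, so an additive error is harmless there. For the upper bound, we compare with the number of cut edges by counting the traces of sparse cuts on a thin random subset of the anchors. Neither step needs a uniform bound on the in-degrees.

The proof relies on the recently proved Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul, Klartag and Lehec, 2026; Balasubramanian and Kasiviswanathan, 2026) and on the slicing theorem (Klartag and Lehec, 2025). We also borrow several techniques:

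- The decomposition is a fixed-time form of the localization of Eldan (2013).
- The derivation of conductance from overlap and isoperimetry follows Lovász (1999).
- The merging of components by successive layers of random vertices follows Censor-Hillel et al. (2017).
- The use of splitting-off to count cuts follows Fung et al. (2011).

### 1.3 Paper Organization

Section 2 describes the graph and the clustering algorithm. Section 3 gives the model, the assumptions and the theorems. Section 4 discusses what remains open. All proofs are in Appendix A.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, and $|A|$ for the cardinality of a set $A$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a probability measure $\nu$, we write $\nu(f)=\int f\,d\nu$, and $\nu_B$ is $\nu$ conditioned on the set $B$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-ck}$.

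For a graph $G$ on $[n]$, let $e(A,A^c)$ be the number of edges between $A$ and its complement, and let $\operatorname{vol}(A)$ be the sum of the degrees in $A$. The conductance and the spectral gap are

$$
\varphi(G)=\min_{\emptyset\ne A\subsetneq[n]}\frac{e(A,A^c)}{\min\{\operatorname{vol}(A),\operatorname{vol}(A^c)\}},\qquad
\lambda_2(G)=\min_{f\text{ nonconstant}}\frac{\sum_{\{i,j\}\in G}(f_i-f_j)^2}{\min_{t}\sum_i\deg(i)(f_i-t)^2}.
$$

Cheeger's inequality states that $\lambda_2(G)\ge\varphi(G)^2/2$.

## 2 The Algorithm for Nearest Neighbor Spectral Clustering

We analyze the standard procedure. It takes points $X_1,\dots,X_n$, a number of neighbors $k<n$ and a number of clusters $K$, and has two stages.

- **Stage 1: Graph construction.**
  1. For each point, find its $k$ nearest neighbors among the other points in Euclidean distance.
  2. Form the unweighted graph $G$ that joins $i$ and $j$ if either point is among the $k$ nearest neighbors of the other.
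- **Stage 2: Spectral partition.**

  3. Let $\mathbf L$ be the degree matrix of $G$ minus its adjacency matrix. Compute $\hat{\mathbf U}\in\mathbb R^{n\times K}$, whose columns are orthonormal eigenvectors for the $K$ smallest eigenvalues of $\mathbf L$.
  4. Cluster the rows of $\hat{\mathbf U}$ by any $K$-means algorithm with approximation ratio at most $10$.

Theorems 1 and 2 concern Stage 1 on a single cluster. Theorem 3 concerns the whole procedure on several clusters.

## 3 Expansion and Clustering Accuracy

### 3.1 Model Specification

We call a probability measure $\mu$ *log-concave* if it has a density with concave logarithm on an affine subspace of dimension $d\ge1$. For a single cluster we identify this subspace with $\mathbb R^d$. Ties between distances have probability zero. Let $\sigma_1^2\ge\dots\ge\sigma_d^2>0$ be the eigenvalues of the covariance matrix of $\mu$.

**Definition 1.** The *relative scale* of $\mu$ at mass $q\in(0,1)$ is

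$$
\Phi(\mu,q)=\frac1{\sigma_1}\max_{1\le j\le d}\,(q\,\sigma_1\sigma_2\cdots\sigma_j)^{1/j}.
$$

The $j$-th term of the maximum is the side of a cube that occupies a fraction $q$ of a box with sides $\sigma_1,\dots,\sigma_j$. Directly from the definition,

$$
q\le\Phi(\mu,q)\le1,\qquad \Phi(\mu,aq)\ge a\,\Phi(\mu,q)\quad(0<a\le1). \tag{1}
$$

**Definition 2.** For data divided into clusters, a *false connection* is an ordered pair $(i,j)$ such that $X_j$ is one of the $k$ nearest neighbors of $X_i$ and lies in a different cluster. We write their number as $\eta nk$.

### 3.2 Theoretical Properties of the Graph

#### 3.2.1 Assumptions

- **A1.** $C_0\log n\le k<n$, where $n\ge2$ and $C_0$ is a sufficiently large absolute constant.
- **A2.** $X_1,\dots,X_n$ are i.i.d. from a log-concave distribution $\mu$.
- **A3.** A2 holds and $\mu$ is isotropic, that is, $\sigma_1=\dots=\sigma_d$.
- **A4.** The points are independent and are divided into clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_l>k$. The points of $\mathcal C_l$ have a common log-concave distribution $\mu_l$.

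The order $\log n$ in A1 cannot be lowered under A3, because on the unit square the graph is disconnected when $k$ is a small multiple of $\log n$ (Balister et al., 2005). No assumption relates $n$ to $d$, and none bounds the density from below. Under A4 the clusters may have different shapes, scales and dimensions, and their supports may intersect.

#### 3.2.2 Main Theorems

**Theorem 1.** *Assume A1 and A2, and let $\Phi=\Phi(\mu,k/n)$. With probability at least $1-e^{-ck}$, every $A\subset[n]$ satisfies*

$$
e(A,A^c)\ \ge\ c\,\Phi\,k\,\min\{|A|,|A^c|\}. \tag{2}
$$

*Consequently $\varphi(G)\ge c\,\Phi$ and $\lambda_2(G)\ge c\,\Phi^2$.*

For every $j\le d$ we have $\Phi\ge(k/n)^{1/j}\sigma_j/\sigma_1$. Taking $j=\lceil\log n\rceil$ shows that $G$ is an expander as soon as the leading $\lceil\log n\rceil$ principal variances are comparable, whatever the other variances are. If $\sigma_j=j^{-\alpha}$ and $d\ge\log n$, the gap is at least $c\lceil\log n\rceil^{-2\alpha}$.

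For isotropic distributions, Theorem 1 is sharp over the whole range of parameters.

**Theorem 2.** *Assume A1 and A3. With probability at least $1-e^{-ck}$,*

$$
c\Big(\frac kn\Big)^{1/d}\le\varphi(G)\le C\Big(\frac kn\Big)^{1/d},\qquad
c\Big(\frac kn\Big)^{2/d}\le\lambda_2(G)\le C\Big(\frac kn\Big)^{2/d}.
$$

Next we turn to several clusters. Write $\Phi_*=\min_l\Phi(\mu_l,k/n_l)$, and let $n_{\min}$ and $n_{\max}$ be the smallest and largest cluster sizes.

**Theorem 3.** *Assume A1 and A4. With probability at least $1-e^{-ck}$, the following hold.*

*(a) Every $A\subset[n]$ satisfies*

$$
\sum_{l=1}^K\min\{|\mathcal C_l\cap A|,|\mathcal C_l\setminus A|\}\le\frac{C}{\Phi_*}\Big(\frac{e(A,A^c)}k+\eta n\Big).
$$

*(b) Suppose every point has at least $k/2$ of its $k$ nearest neighbors in its own cluster. Then, up to a permutation of the labels, the algorithm of Section 2 misclassifies at most*

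$$
C\,\frac{n_{\max}}{n_{\min}}\cdot\frac{\eta n}{\Phi_*^2}
$$

*points, provided this number is less than $n_{\min}$.*

Part (a) says that when false connections are few, every sparse cut is close to a union of clusters. For part (b), consider isotropic clusters of comparable sizes whose dimensions are at least $\log n$. Then $\Phi_*\ge1/e$, so the fraction of misclassified points is at most a constant times the fraction of false connections.

## 4 Conclusion

The rate $(k/n)^{2/d}$, previously known in fixed dimension, holds with absolute constants for every isotropic log-concave distribution and every sample size. A logarithmic number of neighbors is enough.

For a general covariance matrix we have proved only a lower bound, and we do not claim that it is always sharp. We have not optimized the constants. It also remains to determine how far below $\log n$ the number of neighbors can be taken when the dimension is large.

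## Appendix A. Proofs of Main Theorems

### A.1 Known Results

Marginals, convolutions, and restrictions to convex sets of log-concave measures are log-concave. A log-concave measure satisfies $\mu(\frac12D+\frac12D')\ge\sqrt{\mu(D)\mu(D')}$. We also use the following results.

**F1 (Isoperimetry).** Let $\nu$ be log-concave with $\operatorname{Cov}(\nu)\preceq s^2I$. Let $U,V$ be measurable sets at distance at least $\delta>0$, and let $W=(U\cup V)^c$. Then

$$
\nu(W)\ge c\,(\delta/s)\min\{\nu(U),\nu(V)\}.
$$

Indeed, the KLS theorem bounds the Poincaré constant of $\nu$ by $Cs^2$ (Bizeul, Klartag and Lehec, 2026; Balasubramanian and Kasiviswanathan, 2026). For log-concave measures this gives a Cheeger constant of at least $c/s$ (see Milman, 2009). Integrating over the $r$-neighborhoods of $U$ for $0<r<\delta$ gives F1.

**F2 (Density bound).** A log-concave density on $\mathbb R^j$ with covariance $\Sigma$ is at most $C^j/\sqrt{\det\Sigma}$ (Klartag and Lehec, 2025). For $j=1$ one may take $C=1$ (Lovász and Vempala, 2007, Lemma 5.5).

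**F3 (Brascamp and Lieb, 1976).** If $\mu$ is log-concave, the probability measure proportional to $e^{-|x-\omega|^2/(2\theta^2)}\mu(dx)$ has covariance at most $\theta^2I$.

**F4 (Operator Bernstein inequality).** Let $u_1,\dots,u_m$ be i.i.d. vectors of norm at most $1$ in a separable Hilbert space. Put $\mathbf V=m\,\mathbb E[u_1\otimes u_1]$ and $v=\|\mathbf V\|$. For $s\ge\sqrt v+1/3$,

$$
\mathbb P\Big[\lambda_{\max}\Big(\sum_ju_j\otimes u_j-\mathbf V\Big)>s\Big]\le\frac{4m}{v}\exp\Big(-\frac{s^2}{2v+2s/3}\Big).
$$

In finite dimension this follows from Theorem 7.7.1 of Tropp (2015), since $\mathbf V$ dominates the variance and has trace at most $m$. The general case follows by projecting onto an increasing sequence of finite-dimensional subspaces.

**F5 (Counting cuts).** Consider an undirected graph on $m$ vertices with nonnegative rational weights, and a set $T$ of vertices. Suppose every cut that splits $T$ has weight at least $b>0$. For an integer $\alpha\ge1$, the cuts $A$ that split $T$ and have weight at most $\alpha b$ give at most $m^{3\alpha}$ distinct traces $A\cap T$.

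To see this, scale the weights to even integers, so that the graph is an Eulerian multigraph. The vertices outside $T$ can then be removed by splitting off pairs of edges, preserving the edge connectivity between any two vertices of $T$ (Lovász, 1976). Splitting off increases no cut. The resulting graph on $T$ has minimum cut at least $b$, so it has at most $m^{2\alpha}$ bipartitions of weight at most $\alpha b$ (Karger and Stein, 1996). Each bipartition accounts for two traces.

### A.2 Lemmas on the Distribution

Until the end of the proof of Theorem 1, we assume A1 and A2 and set

$$
q=\frac{k}{4n},\qquad \theta=\sigma_1\Phi(\mu,q).
$$

By (1), $\Phi/4\le\theta/\sigma_1\le1$.

For $x\in\mathbb R^d$, let $B_x$ be the closed ball centered at $x$ with $\mu(B_x)=q$. It exists and is unique, because $\mu$ has a density that is positive on the interior of its convex support. Its radius is a $1$-Lipschitz function of $x$. Hence $x\mapsto\mu(S\cap B_x)$ is continuous for every measurable $S$. We write $R_y=\{x:y\in B_x\}$.

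The first lemma says that two such balls with nearby centers can be almost disjoint only if their mass is narrowly concentrated in every direction.

**Lemma 1.** *Suppose $\mu(B_z\cap B_{z'})<q/10$, and let $\delta=|z-z'|$. Then $\operatorname{Cov}(\mu_{B_z})\preceq144\,\delta^2I$ and $\delta\ge c\theta$.*

*Proof.* Let $D=B_z\setminus B_{z'}$ and $D'=B_{z'}\setminus B_z$. Each has mass greater than $0.9q$.

Take $y\in D$ and $y'\in D'$ with $|y-y'|\ge4\delta$. Identify the line through them with $\mathbb R$, oriented so that $y<y'$. It meets $B_z$ and $B_{z'}$ in intervals $[a,b]$ and $[a',b']$, where $a\le y<a'$ and $b<y'\le b'$. The centers of these intervals are the projections of $z$ and $z'$ onto the line. Therefore

$$
(a'-a)+(b'-b)\le2\delta.
$$

It follows that $a'\le y+2\delta$ and $b\ge y'-2\delta$. Thus $(y+y')/2\in[a',b]\subset B_z\cap B_{z'}$.

By log-concavity, a subset of $D$ and a subset of $D'$, each of mass $q/10$, must therefore be at distance less than $4\delta$.

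Fix a unit vector $u$. Choose $a_-\le a_+$ so that $D\cap\{\langle u,y\rangle\le a_-\}$ and $D\cap\{\langle u,y\rangle\ge a_+\}$ both have mass $q/10$. Choose $b_-\le b_+$ in the same way for $D'$. Then $a_+-b_-\le4\delta$ and $b_+-a_-\le4\delta$. Adding these gives $a_+-a_-\le8\delta$. So under the log-concave measure $\mu_{B_z}$, the variable $\langle u,y\rangle$ lies in an interval of length $8\delta$ with probability at least $0.7$. By F2, its standard deviation is at most $8\delta/0.7\le12\delta$. This proves the first claim.

Now project onto the leading $j$ principal directions of $\mu$. By the first claim and Markov's inequality, some $j$-dimensional ball of radius $12\delta\sqrt{2j}$ has projected $\mu$-mass at least $q/2$. Its volume is at most $(C\delta)^j$. By F2,

$$
q/2\le(C\delta)^j/(\sigma_1\cdots\sigma_j).
$$

This holds for every $j$, so $\delta\ge c\theta$. ∎

**Lemma 2.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $S$ be measurable and let $g(x)=\mu(S\cap B_x)/q$. If $g(a)\ge1-\varepsilon$ and $g(b)\le\varepsilon$ for some points $a,b$, then the set*

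$$
E=\{x\in S:g(x)<1-\varepsilon\}\cup\{x\notin S:g(x)>\varepsilon\}
$$

*has mass at least $\varepsilon q$.*

*Proof.* Take $\varepsilon<1/100$ and suppose $\mu(E)<\varepsilon q$. Let $\Omega$ be a closed ball containing $a$ and $b$ with $\mu(\Omega^c)\le\varepsilon q$. The sets

$$
U=\Omega\cap\{g\ge1-\varepsilon\},\qquad V=\Omega\cap\{g\le\varepsilon\}
$$

are nonempty, compact and disjoint. Each of $S\setminus U$, $S^c\setminus V$ and $W=(U\cup V)^c$ is contained in $E\cup\Omega^c$, and so has mass at most $2\varepsilon q$.

Let $z\in U$ and $z'\in V$ attain the distance $\delta>0$ between $U$ and $V$. By continuity, some $w$ on the segment $[z,z']$ has $g(w)=1/20$. Then

$$
\mu(B_w\cap B_z)\le\mu(B_w\cap S)+\mu(B_z\setminus S)\le(1/20+\varepsilon)q<q/10.
$$

By Lemma 1, $\nu=\mu_{B_w}$ has covariance at most $144\delta^2I$. Moreover $\nu(U)\ge1/20-2\varepsilon$, $\nu(V)\ge19/20-2\varepsilon$ and $\nu(W)\le2\varepsilon$. F1 now gives $2\varepsilon\ge(c/12)(1/20-2\varepsilon)$, which is false for a small absolute $\varepsilon$. ∎

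**Lemma 3.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $\nu$ be log-concave on $\mathbb R^d$ with $\operatorname{Cov}(\nu)\preceq\theta^2I$. In $L^2(\nu)$, put $u_y=\mathbf 1_{R_y}/\sqrt{\nu(R_y)}$, with $u_y=0$ if $\nu(R_y)=0$, and let*

$$
Q=\frac1q\int u_y\otimes u_y\,\mu(dy).
$$

*Then $\|Q\|=1$, and $\langle f,Qf\rangle\le(1-\gamma)\|f\|^2$ whenever $\nu(f)=0$.*

*Proof.* Consider the Markov chain that moves from $x$ by drawing $y\sim\mu_{B_x}$ and then $x'\sim\nu_{R_y}$. If $\nu(R_y)=0$, it draws $x'\sim\nu$; this case has probability zero when $x\sim\nu$. The transition operator is $Q$. So the chain is reversible with respect to $\nu$, and $\|Q\|=1$.

Take $S$ with $\nu(S)\le1/2$, and let

$$
U=\{x\in S:Q(x,S^c)<1/20\},\qquad V=\{x\notin S:Q(x,S)<1/20\}.
$$

For $x\in U$ and $x'\in V$ we have

$$
9/10<Q(x,S)-Q(x',S)\le1-\mu(B_x\cap B_{x'})/q,
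$$

because the right side is the total variation distance between $\mu_{B_x}$ and $\mu_{B_{x'}}$. By Lemma 1, $|x-x'|\ge c\theta$.

With $W=(U\cup V)^c$, both $U$ and $V$ have mass at least $\nu(S)-\nu(W)$. Hence F1 gives $\nu(W)\ge c\,\nu(S)$. By reversibility,

$$
\int_SQ(x,S^c)\,d\nu=\frac12\int_SQ(x,S^c)\,d\nu+\frac12\int_{S^c}Q(x,S)\,d\nu\ge\frac{\nu(W)}{40}\ge c\,\nu(S).
$$

Cheeger's inequality for reversible chains (Lawler and Sokal, 1988) completes the proof. ∎

### A.3 Lemmas on the Sample

Let $m=\lfloor n/2\rfloor$ and $\kappa=mq$, so that $k/12\le\kappa\le k/8$. We call $X_1,\dots,X_m$ the *anchors* and $X_{m+1},\dots,X_{2m}$ the *probes*. By A1, a fixed power of $n$ can be absorbed into $e^{-ck}$ by decreasing $c$. We do this without further comment.

Let $\Gamma$ be the directed graph on $[n]$ with an arc $i\to j$ whenever $j\ne i$ and $X_j\in B_{X_i}$. Given $A\subset[n]$, an arc *crosses* if exactly one of its ends is in $A$. Let $\operatorname{cut}(A)$ be the number of crossing arcs. For an anchor $i$, let $c_A(i)$ be the number of crossing arcs from $i$ to anchors, and put

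$$
\operatorname{cut}_0(A)=\sum_{i\le m}c_A(i)\le\operatorname{cut}(A).
$$

For $x\in\mathbb R^d$ define

$$
N(x)=\{j\le m:X_j\in B_x\},\qquad F_A(x)=\frac{|N(x)\cap A|}{|N(x)|},\qquad H(A)=\mu\big(F_A(1-F_A)\big),
$$

where $F_A(x)=0$ if $N(x)$ is empty. Let $\mathcal I$ be the set of $x$ for which $|N(x)|$ differs from $\kappa$ by more than $\gamma\kappa/4$.

The following statements hold w.h.p.

- **(E1)** Every vertex has at most $k$ outgoing arcs, and at least $\kappa/2$ of them end at anchors.
- **(E2)** Every anchor $j$ has at most $2n\mu(R_{X_j})+\kappa/4$ incoming arcs.
- **(E3)** $\mu(\mathcal I)\le e^{-ck}$.

For (E1) and (E2), condition on the position of the vertex, so that the counts are binomial, and use Chernoff bounds. In particular, a binomial variable $Y$ has $\mathbb Ee^{Y}\le e^{2\mathbb EY}$, which gives (E2). For (E3), each fixed $x$ lies in $\mathcal I$ with probability at most $e^{-ck}$, and we apply Fubini's theorem and Markov's inequality.

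Under (E1), every arc of $\Gamma$ leads to one of the $k$ nearest neighbors of its tail. Hence

$$
\operatorname{cut}(A)\le2\,e(A,A^c). \tag{3}
$$

**Lemma 4.** *W.h.p., every $A\subset[m]$ with $\min\{|A|,m-|A|\}\ge\kappa/4$ has $\operatorname{cut}_0(A)\ge c\kappa^2$.*

*Proof.* We define a merging process that depends on the order of the anchors, and show that it almost always ends with a single class. We then show that a sparse cut would make it fail too often.

**Step 1: The process.** Let $M=\lfloor m/2\rfloor$, and call $X_1,\dots,X_M$ *early*. Let $\pi(x)$ be the smallest $i\le M$ with $X_i\in B_x$, and set $\pi(x)=1$ if there is none. An early point $X_i$ has $\pi(X_i)\le i$, and we call it a *root* if equality holds. The pointers $i\to\pi(X_i)$ partition $[M]$ into trees, each containing a root. These trees are the initial classes.

Let $s=\lceil1/q\rceil$ and $J=\lfloor m/(8s)\rfloor$, so that $\kappa/20\le J\le\kappa/8$. Each of $J$ rounds takes the next two blocks $\mathcal X$ and $\mathcal Y$ of $s$ anchors. Whenever $x$ is a root or a member of $\mathcal X$, and $y\in\mathcal Y\cap B_x$, we merge the classes of $\pi(x)$ and $\pi(y)$. At least $m/4$ anchors are never used.

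We say the process *fails* if at least two classes remain at the end, or if the ball $B_{X_i}$ of some anchor contains no early point.

**Step 2: Failure is rare.** Condition on the history before a round, and suppose there are $L\ge2$ classes. Fix a class, a root $a$ in it, and a root $b$ outside it. Let $S$ be the set of $x$ for which $\pi(x)$ is in the class, and define $g$ as in Lemma 2. A fresh block meets any given set of mass at least $\varepsilon q$ with probability at least $p_1=1-e^{-\varepsilon}$. There are three cases.

- If $g(a)<1-\varepsilon$, then $\mathcal Y$ meets $B_a\setminus S$ with probability at least $p_1$.
- If $g(b)>\varepsilon$, then $\mathcal Y$ meets $B_b\cap S$ with probability at least $p_1$.
- Otherwise Lemma 2 applies. With probability at least $p_1^2$, there are $x\in\mathcal X\cap E$ and $y\in\mathcal Y\cap B_x$ of which exactly one is in $S$.

In each case the stated event merges our class with another one. The number of classes drops by at least half the number of classes involved in merges. So the new number $L'$ satisfies $\mathbb E[L'-1]\le(1-p_1^2/2)(L-1)$, which also holds when $L=1$. Therefore, for an absolute constant $c_1>0$,

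$$
\mathbb P[\text{failure}]\le m\,e^{-p_1^2J/2}+m(1-q)^M\le e^{-c_1\kappa}. \tag{4}
$$

**Step 3: A sparse cut makes failure more likely.** Let $\beta=\min\{1/256,c_1/22\}$. Let $\mathcal B$ be the event that every anchor has at least $\kappa/2$ arcs to anchors, and that some $A$ as in the statement has $\operatorname{cut}_0(A)\le\beta^2\kappa^2$. This event depends only on the unordered set of anchors. Condition on a set for which it holds, and fix such an $A$. The order of the anchors is then uniformly random. In this step all vertices and arcs are among the anchors. We claim that failure has conditional probability at least $\frac12e^{-11\beta\kappa}$.

Draw the early points one at a time. Call an undrawn vertex *spoiled* if one of its out-neighbors has been drawn, and the first one drawn is on the opposite side of the cut. Consider a modified rule that draws uniformly among the undrawn and unspoiled vertices, and stops if more than $\beta\kappa$ vertices are spoiled.

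Fix a vertex $v$, and consider the first time at which $v$ or one of its out-neighbors is drawn under this rule. At least $\kappa/2-\beta\kappa\ge\kappa/4$ of these vertices are then available, and each is equally likely. Hence $v$ becomes spoiled with probability at most $4c_A(v)/\kappa$, and becomes a root with probability at most $4/\kappa$. The two quantities

$$
\#\{\text{spoiled vertices}\}\qquad\text{and}\qquad\sum_{v\text{ root}}c_A(v)
$$

therefore have expectation at most $4\beta^2\kappa$. With probability at least $1-8\beta\ge1/2$, both are at most $\beta\kappa$, and in particular the rule completes all $M$ draws.

For each such sequence of draws, its probability under the uniform rule is at least $(1-2\beta\kappa/m)^M\ge e^{-2\beta\kappa}$ times its probability under the modified rule. Thus, under the uniform rule, the following holds with probability at least $\frac12e^{-2\beta\kappa}$: no pointer between early points crosses the cut, and both quantities are at most $\beta\kappa$.

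Assume this, and keep the spoiled set fixed from now on. Call a round *clean* if its blocks contain no spoiled vertex, and no crossing arc goes from a root or a block vertex to a block vertex. A round draws $2s\le4/q$ vertices from at least $m/4$. Given the past, it draws a specified vertex with probability at most $16/\kappa$, and a specified pair with probability at most $(16/\kappa)^2$. So it is not clean with probability at most

$$
\frac{16}\kappa\cdot2\beta\kappa+\frac{256}{\kappa^2}\cdot\beta^2\kappa^2\le33\beta.
$$

All rounds are therefore clean with probability at least $(1-33\beta)^J\ge e^{-9\beta\kappa}$.

Suppose that they are, and that the ball of every anchor contains an early point. Then $\pi$ maps every unspoiled vertex to its own side, so no class ever meets both sides. Each side has more than $\beta\kappa$ vertices. It thus contains an unspoiled vertex, and hence an early point. At least two classes remain, and the process fails. This proves the claim.

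Comparing with (4) gives $\mathbb P[\mathcal B]\le2e^{(11\beta-c_1)\kappa}\le2e^{-c_1\kappa/2}$. Together with (E1), this proves the lemma. ∎

The next two lemmas bound $H(A)$ from above and from below.

**Lemma 5.** *W.h.p., every $A\subset[n]$ satisfies*

$$
H(A)\le C\,\frac{\operatorname{cut}(A)}{nk}+e^{-ck}.
$$

*Proof.* Condition on anchors that satisfy (E3) and the conclusion of Lemma 4, and that each have at least $\kappa/2$ arcs to anchors. The probes remain i.i.d. with law $\mu$. For $T\subset[m]$ define

$$
Z_T(A)=\{x:\ |N(x)\cap T\cap A|=|N(x)\cap T\cap A^c|=1\},
$$

$$
w_T(A)=\frac{\operatorname{cut}_0(A)}{\kappa^2}+\frac1\kappa\sum_{i\in T}c_A(i).
$$

Let $Y_T(A)$ be the number of probes in $Z_T(A)$. The set $Z_T(A)$ depends on $A$ only through the trace $A\cap T$, and it is empty unless $A$ splits $T$. The function $w_T$ is the cut function of an undirected graph on the anchors with rational weights.

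**Step 1: A fixed set $T$.** Suppose $A$ splits $T$, and take $i\in T\cap A$ and $j\in T\setminus A$. If $c_A(i)$ or $c_A(j)$ is at least $\kappa/4$, then $w_T(A)\ge1/4$. Otherwise each side contains at least $\kappa/4$ anchors, and Lemma 4 applies. In both cases $w_T(A)\ge c_2$ for an absolute constant $c_2>0$. Define

$$
\Delta_T=\max_A\Big(\frac m2\,\mu(Z_T(A))-Y_T(A)-\kappa\,w_T(A)\Big)_+.
$$

A binomial variable $Y$ satisfies $\mathbb E\exp(\frac12\mathbb EY-Y)\le1$. For each trace that splits $T$, choose an $A$ with that trace that minimizes $w_T$. Group the traces by the integer $\alpha\ge1$ with $\alpha c_2\le w_T(A)<(\alpha+1)c_2$. Using $t_+\le e^t$ and F5, the expectation over the probes satisfies

$$
\mathbb E\,\Delta_T\le\sum_{\alpha\ge1}m^{3(\alpha+1)}e^{-\alpha c_2\kappa}\le e^{-ck}.
$$

**Step 2: Averaging over $T$.** Let $T$ contain each anchor independently with probability $1/\kappa$. By Fubini's theorem and Markov's inequality, w.h.p. over the probes we have $\mathbb E_T\Delta_T\le e^{-ck}$. On this event, every $A$ satisfies

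$$
\frac m2\,\mathbb E_T\,\mu(Z_T(A))\le\mathbb E_TY_T(A)+\kappa\,\mathbb E_Tw_T(A)+e^{-ck}. \tag{5}
$$

Fix $x$, and write $a=|N(x)\cap A|$ and $b=|N(x)\setminus A|$. Then

$$
\mathbb P_T[x\in Z_T(A)]=ab\,\kappa^{-2}(1-1/\kappa)^{a+b-2}.
$$

If $x\notin\mathcal I$, then $\kappa/2\le a+b\le2\kappa$, and this probability is at least $cF_A(x)(1-F_A(x))$. So the left side of (5) is at least $cm(H(A)-\mu(\mathcal I))$.

For every $x$ the same probability is at most $\min\{a,b\}/\kappa$, because $T$ must meet the smaller part of $N(x)$. When $x$ is a probe, $\min\{a,b\}$ is at most the number of crossing arcs leaving it. Hence $\mathbb E_TY_T(A)\le\operatorname{cut}(A)/\kappa$. Finally, $\kappa\,\mathbb E_Tw_T(A)=2\operatorname{cut}_0(A)/\kappa$. Substituting into (5) proves the lemma. ∎

**Lemma 6.** *W.h.p., every $A\subset[n]$ satisfies*

$$
\min\{\mu(F_A),\,1-\mu(F_A)\}\le\frac C\Phi\big(H(A)+e^{-ck}\big).
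$$

*Proof.* Let $X\sim\mu$ and a standard Gaussian vector $\xi$ be independent of each other and of the sample. Put $\omega=X+\theta\xi$, and let $\nu^\omega$ be the law of $X$ given $\omega$. Then $\mathbb E_\omega\nu^\omega=\mu$. Each $\nu^\omega$ is log-concave, and by F3 its covariance is at most $\theta^2I$.

**Step 1: One piece.** Fix $\omega$, write $\nu=\nu^\omega$, and take $u_y$ and $Q$ from Lemma 3. The operator $\sum_{j\le m}u_{X_j}\otimes u_{X_j}$ has mean $\kappa Q$. Apply F4 with $v=\kappa$ and $s=\gamma\kappa/4$. With probability at least $1-e^{-ck}$,

$$
\sum_{j\le m}\langle f,u_{X_j}\rangle^2\le(1-3\gamma/4)\,\kappa\|f\|^2\quad\text{for all }f\in L^2(\nu)\text{ with }\nu(f)=0. \tag{6}
$$

Suppose (6) holds. Take any $A$, and write $F=F_A$ and $f=F-\nu(F)$, so that $|f|\le1$. For every $x$,

$$
|N(x)|\,F(x)(1-F(x))=\sum_{j\in N(x)}\big(F(x)-\mathbf 1_A(j)\big)^2.
$$

We integrate this identity, noting that $j\in N(x)$ exactly when $x\in R_{X_j}$. Replacing each constant $\mathbf 1_A(j)$ by the best constant on $R_{X_j}$ gives

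$$
\begin{aligned}
\nu\big(|N|F(1-F)\big)&=\sum_{j\le m}\int_{R_{X_j}}\big(F-\mathbf 1_A(j)\big)^2d\nu\\
&\ge\sum_{j\le m}\Big(\int_{R_{X_j}}f^2\,d\nu-\langle f,u_{X_j}\rangle^2\Big)\\
&\ge\nu\big(|N|f^2\big)-(1-3\gamma/4)\,\kappa\|f\|^2\\
&\ge\frac{\gamma\kappa}2\|f\|^2-\kappa\,\nu(\mathcal I).
\end{aligned}
$$

The last line uses $|N|\ge(1-\gamma/4)\kappa$ outside $\mathcal I$. The left side is at most $2\kappa\,\nu(F(1-F))+m\,\nu(\mathcal I)$. Therefore (6) implies, for all $A$ at once,

$$
\operatorname{Var}_\nu(F)\le C\,\nu\big(F(1-F)\big)+Cn\,\nu(\mathcal I). \tag{7}
$$

**Step 2: Averaging over the pieces.** By Fubini's theorem and Markov's inequality, w.h.p. over the anchors, the set of $\omega$ for which (6) fails has probability at most $e^{-ck}$. On that set we bound the variance by $1$. Let $h(\omega)=\nu^\omega(F)$. Then

$$
h(1-h)=\operatorname{Var}_{\nu^\omega}(F)+\nu^\omega\big(F(1-F)\big).
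$$

Averaging (7) and using (E3), we obtain for every $A$

$$
\mathbb E_\omega[h(1-h)]\le C\,H(A)+e^{-ck}. \tag{8}
$$

**Step 3: Isoperimetry across the pieces.** Differentiating the Gaussian weight gives $\nabla h(\omega)=\theta^{-2}\operatorname{Cov}_{\nu^\omega}(F(X),X)$. Since $0\le F\le1$, F3 and the Cauchy–Schwarz inequality give $|\nabla h|\le1/(2\theta)$. So the sets $\{h\le1/4\}$ and $\{h\ge3/4\}$ are at distance at least $\theta$.

The law of $\omega$ is log-concave, with covariance at most $(\sigma_1^2+\theta^2)I\preceq2\sigma_1^2I$. By F1,

$$
\min\big\{\mathbb P_\omega[h\le\tfrac14],\ \mathbb P_\omega[h\ge\tfrac34]\big\}\le\frac{C\sigma_1}\theta\,\mathbb P_\omega[\tfrac14<h<\tfrac34]\le\frac C\Phi\,\mathbb E_\omega[h(1-h)].
$$

We also have the pointwise bounds

$$
h\le\mathbf 1\{h\ge\tfrac34\}+4h(1-h),\qquad 1-h\le\mathbf 1\{h\le\tfrac14\}+4h(1-h).
$$

Since $\mathbb E_\omega h=\mu(F)$, the lemma follows from (8). ∎

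### A.4 Proofs of the Theorems

**Proof of Theorem 1.** Assume (E1)–(E3) and the conclusions of Lemmas 5 and 6. Let $\emptyset\ne A\subsetneq[n]$. We have $F_{A^c}\le1-F_A$ and $\operatorname{cut}(A^c)=\operatorname{cut}(A)$. So, after exchanging $A$ and $A^c$ if necessary, the two lemmas give

$$
\mu(F_A)\le\frac C\Phi\Big(\frac{\operatorname{cut}(A)}{nk}+e^{-ck}\Big). \tag{9}
$$

By (E1), at least $\kappa|A|/2$ arcs go from $A$ to anchors. Each of them either crosses or ends at an anchor in $A$. By (E2),

$$
\frac{\kappa|A|}2\le\operatorname{cut}(A)+2n\sum_{j\in A\cap[m]}\mu(R_{X_j})+\frac{\kappa|A|}4.
$$

The sum equals $\int|N(x)\cap A|\,\mu(dx)$, which is at most $2\kappa\,\mu(F_A)+m\,\mu(\mathcal I)$. Using (9), (E3) and $1/n\le\Phi\le1$, we get

$$
\frac{\kappa|A|}4\le\frac C\Phi\operatorname{cut}(A)+e^{-ck}.
$$

The last term is at most $\kappa|A|/8$. Together with (3), this proves (2).

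For the conductance, take $|A|\le n/2$. Every edge inside $A$ is chosen by one of its ends, so $\operatorname{vol}(A)\le2k|A|+e(A,A^c)$. By (2), $e(A,A^c)/\operatorname{vol}(A)\ge c\Phi$. Hence $\varphi(G)\ge c\Phi$, and Cheeger's inequality gives the bound on $\lambda_2(G)$. ∎

**Proof of Theorem 2.** Under A3, $\Phi=(k/n)^{1/d}$, so Theorem 1 gives the lower bounds. Since $\varphi\le\sqrt{2\lambda_2}$, it remains to bound $\lambda_2(G)$ from above.

Normalize $\mu$ to have mean zero and identity covariance, and put $p=4k/n$. We may assume that $p$ is below a small absolute constant, since otherwise the bound $\lambda_2\le2$ is enough. Let $r(x)$ be the radius of the ball of mass $p$ centered at $x$. By a Chernoff bound, w.h.p. the $k$ nearest neighbors of every $X_i$ are within distance $r(X_i)$ of it.

**Case 1: $d\ge3$.** Let $\Psi$ be the nearest-point projection onto the ball of radius $\rho=C_1\sqrt d$ centered at the origin. Apply the definition of $\lambda_2$ to each coordinate of $\Psi$, and sum over the coordinates. All degrees are at least $k$, and $\Psi$ is $1$-Lipschitz, so

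$$
\frac{\lambda_2(G)}2\sum_{i\le n/2}|\Psi(X_{2i-1})-\Psi(X_{2i})|^2\le\sum_{i\le n}\min\{r(X_i),2\rho\}^2. \tag{10}
$$

Borell's lemma (Borell, 1974) gives $\mathbb E|X_1|^9\le Cd^{9/2}$. Hence $\mathbb E|X_1-\Psi(X_1)|^2\le\mathbb E|X_1|^4/\rho^2\le Cd/C_1^2$. Since $\mathbb E|X_1-X_2|^2=2d$, a large absolute $C_1$ ensures that $\mathbb E|\Psi(X_1)-\Psi(X_2)|^2\ge d$. The terms on the left of (10) are independent and at most $4C_1^2d$. By Hoeffding's inequality, their sum is at least $cnd$ w.h.p.

For the right side, let $D_0=\{|x|\le\sqrt d\}$ and $D_j=\{2^{j-1}\sqrt d<|x|\le2^j\sqrt d\}$ for $j\ge1$. Then $\mu(D_j)\le C2^{-9j}$. For $0<t\le2\rho$, take a maximal $t$-separated subset of $\{x\in D_j:r(x)>t\}$. By a volume comparison, it has at most $(1+2^{j+1}\sqrt d/t)^d\le(C2^j\sqrt d/t)^d$ points. The balls of radius $t$ around these points cover the set, and each has mass at most $p$. Therefore

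$$
\begin{aligned}
\mathbb E\min\{r(X_1),2\rho\}^2&\le\sum_{j\ge0}\int_0^\infty2t\,\min\Big\{\mu(D_j),\ p\Big(\frac{C2^j\sqrt d}t\Big)^d\Big\}\,dt\\
&\le3\sum_{j\ge0}(C2^j\sqrt d)^2\,p^{2/d}\,\mu(D_j)^{1-2/d}\le Cd\,p^{2/d},
\end{aligned}
$$

where the last step uses $1-2/d\ge1/3$. The terms on the right of (10) are independent and at most $4C_1^2d$, and $np^{2/d}\ge k$. By a Chernoff bound, their sum is at most $Cnd\,p^{2/d}$ w.h.p. Thus $\lambda_2(G)\le Cp^{2/d}$.

**Case 2: $d\le2$.** The density is at least $2^{-8d}$ on $\{|x|\le1/9\}$ (Lovász and Vempala, 2007, Theorem 5.14). Choose $t=Cp^{1/d}$ so that every ball of radius $t$ inside this set has mass greater than $p$. Since $p$ is small, $t\le1/36$. Let $f(x)=(1/18-|x|)_+$.

Consider an edge chosen by $X_i$ on which $f$ is not constant. One of its ends $y$ has $|y|<1/18$, and lies in the ball of radius $r(X_i)$ around $X_i$. If $r(X_i)\ge t$, that ball contains a ball of radius $t$ containing $y$. The smaller ball lies in $\{|x|\le1/9\}$ and so has mass greater than $p$, a contradiction. Hence $f$ changes by at most $t$ along every edge, and the numerator of its Rayleigh quotient is at most $nkt^2$.

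W.h.p., at least $cn$ points have $f=0$ and at least $cn$ points have $f\ge1/36$. So the denominator is at least $cnk$, and $\lambda_2(G)\le Cp^{2/d}$. ∎

**Proof of Theorem 3.** Let $G_l$ and $G_l'$ be the nearest neighbor graphs of the cluster $\mathcal C_l$ alone, with $k$ and $\lceil k/2\rceil$ neighbors respectively. By (1) and a union bound, w.h.p. Theorem 1 holds for all these graphs with $\Phi_*/2$ in place of $\Phi$.

(a) A point with $t$ false connections keeps its $k-t$ nearest neighbors within its own cluster. So at most $\eta nk$ edges of $\bigcup_lG_l$ are absent from $G$. Summing (2) over the graphs $G_l$ proves the claim.

(b) Under the hypothesis, $G$ contains every $G_l'$. Let $\mathbf U_0\in\mathbb R^{n\times K}$ have columns $\mathbf 1_{\mathcal C_l}/\sqrt{n_l}$, and let $\mathbf P_0=\mathbf U_0\mathbf U_0^T$. Each $G_l'$ has minimum degree at least $k/2$ and spectral gap at least $c\Phi_*^2$. Hence

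$$
\mathbf L\succeq ck\Phi_*^2\,(I-\mathbf P_0).
$$

The matrix $\hat{\mathbf U}$ minimizes $\operatorname{tr}(\mathbf U^T\mathbf L\mathbf U)$ among matrices with $K$ orthonormal columns. Therefore

$$
ck\Phi_*^2\,\|(I-\mathbf P_0)\hat{\mathbf U}\|_F^2\le\operatorname{tr}(\mathbf U_0^T\mathbf L\mathbf U_0)=\sum_l\frac{e(\mathcal C_l,\mathcal C_l^c)}{n_l}\le\frac{2\eta nk}{n_{\min}}.
$$

The singular value decomposition of $\mathbf U_0^T\hat{\mathbf U}$ gives an orthogonal matrix $\mathbf O$ with $\|\hat{\mathbf U}-\mathbf U_0\mathbf O\|_F^2\le2\|(I-\mathbf P_0)\hat{\mathbf U}\|_F^2$.

We finish with the rounding argument of Lei and Rinaldo (2015). Let $\bar{\mathbf U}$ be obtained by replacing each row of $\hat{\mathbf U}$ with its $K$-means center. Since $\mathbf U_0\mathbf O$ has $K$ distinct rows, $\|\bar{\mathbf U}-\hat{\mathbf U}\|_F^2\le10\|\mathbf U_0\mathbf O-\hat{\mathbf U}\|_F^2$. It follows that

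$$
\|\bar{\mathbf U}-\mathbf U_0\mathbf O\|_F^2\le\frac{C\eta n}{n_{\min}\Phi_*^2}.
$$

Call a point *good* if its rows in $\bar{\mathbf U}$ and $\mathbf U_0\mathbf O$ are at distance less than $(2n_{\max})^{-1/2}$. At most $C(n_{\max}/n_{\min})\,\eta n/\Phi_*^2$ points are not good.

Rows of $\mathbf U_0\mathbf O$ from different clusters are at distance at least $(2/n_{\max})^{1/2}$. So good points from different clusters have different centers. If fewer than $n_{\min}$ points are not good, every cluster contains a good point. The $K$ centers then correspond one-to-one to the clusters, and every good point is classified correctly. ∎
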